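# A short proof of the polar reduction for two-row cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louveaux and Poirrier showed that a linear function with positive coefficients can be minimized over the polar of the two-row model $P_I=\{(x,s)\in\mathbb Z^2\times\mathbb R^n_+ : x=f+Rs\}$ using only the integer hulls given by consecutive rays, plus at most $n$ further constraints. We give a short, self-contained proof of their theorem. It rests on one operation, the replacement of a ray by its two neighbours. The triangle inequality takes the place of the induction and the change-of-basis computations in the original proof.

**Keywords** Integer Programming, Cutting Planes, Two-row Cuts, Polarity

## 1 Introduction

One way to obtain cutting planes for a mixed-integer program is to consider two rows of a simplex tableau together. Andersen, Louveaux, Weismantel and Wolsey [1] studied the resulting model $P_I$, which has two free integer variables and $n$ nonnegative continuous ones. They, and then Cornuéjols and Margot [5], described its facets through lattice-free sets in the plane. Borozan and Cornuéjols [4] developed this connection for any number of rows.

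To find a most violated cut, one optimizes over the polar of the model. By the results of [1], the polar can be written down from one two-dimensional integer hull for each pair of columns of $R$, which are called rays. Basu, Hildebrand and Köppe [3] gave an analogous description for $m$ rows, with one integer hull for each basis. The main theorem of Louveaux and Poirrier [6, Theorem 1] is that, with two rows, consecutive pairs suffice once at most $n$ constraints on consecutive triples are added. This is the foundation of their separation algorithm.

The proof in [6], the only one we know of, has three steps. First, an induction extends the constraints on consecutive triples to arbitrary triples, which amounts to deriving global convexity from local convexity. Second, a change of basis combines the extended constraints to recover those of the non-consecutive pairs. Third, a cut that violates a triple constraint is strengthened.

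In this paper the first two steps are replaced by a single extremal choice. We view a solution $s$ as a polygonal path from $f$ to $x$, and we take a longest path in a suitable set. No constraint on a non-consecutive triple is derived, no local-to-global principle is quoted, and no change of basis is computed. The choice is a finite version of a classical device from the proof of Choquet's theorem, where mass is driven to the extreme points by maximizing the integral of a strictly convex function (see [7]). For the third step we keep the idea of [6, Lemma 3], which also underlies the subadditivity of minimal valid functions ([4]; see [2, Lemma 4.1]). It becomes a one-line identity involving the same operation on paths.

Section 2 states and proves the theorem, and Section 3 concludes. Appendix A verifies the standard description of the polar, which is also the starting point of [6], so that the paper relies only on elementary linear programming.

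## 2 Reducing the polar to consecutive rays

Let $f\in\mathbb R^2\setminus\mathbb Z^2$, let $R$ be a matrix with nonzero columns $r^0,\dots,r^{n-1}\in\mathbb R^2$, and let
$$P_I=\{(x,s)\in\mathbb Z^2\times\mathbb R^n_+ : x=f+Rs\}.$$
As in [6], no two rays have the same direction, and the rays are numbered counter-clockwise, modulo $n$. The data need not be rational, and the rays need not positively span the plane. If $n\le2$, every pair is consecutive and no ray lies between two others, so there is nothing to reduce. We therefore take $n\ge3$, which forces $R$ to have rank two.

**Definition 1.** *A* representation *of $x\in\mathbb R^2$ is a vector $s\in\mathbb R^n_+$ with $x=f+Rs$. Its* length *is $\sum_j s_j\|r^j\|$, where $\|\cdot\|$ is the Euclidean norm.*

**Notation 1.** *For linearly independent $r^i,r^j$, let $C_{ij}=f+\operatorname{cone}(r^i,r^j)$, and let $\mathcal X_{ij}$ be the set of vertices (extreme points) of $\operatorname{conv}(C_{ij}\cap\mathbb Z^2)$. For $x\in C_{ij}$, let $s^{ij}(x)$ be the unique representation of $x$ that vanishes outside $\{i,j\}$. Opposite rays define no coordinates, and for such a pair we put $\mathcal X_{ij}=\emptyset$.*

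The polar of $\operatorname{conv}(P_I)$ is
$$Q=\{\alpha\in\mathbb R^n_+ \;:\; \alpha^Ts^{ij}(x)\ge1\ \text{ for all } i\ne j \text{ and all } x\in\mathcal X_{ij}\}.$$
The following standard facts express what this system means (see [1] and [3, Section 3.1]). They are proved in Appendix A.

**Proposition 1.** *Let $\alpha\in\mathbb R^n_+$.*

*(a) If $r^i,r^j$ are linearly independent and $\alpha^Ts^{ij}(x)\ge1$ for all $x\in\mathcal X_{ij}$, then the same holds for all $x\in C_{ij}\cap\mathbb Z^2$.*

*(b) We have $\alpha\in Q$ if and only if $\alpha^Ts\ge1$ for all $(x,s)\in P_I$.*

One more definition is needed for the reduced system.

**Definition 2.** *An index $i$ is* inner *if $r^i\in\operatorname{cone}(r^{i-1},r^{i+1})$. Since the three directions are distinct, $r^{i-1}$ and $r^{i+1}$ are then linearly independent, and*
$$r^i=\lambda_ir^{i-1}+\mu_ir^{i+1}$$
*for unique $\lambda_i,\mu_i>0$. Writing $e_j$ for the unit vectors of $\mathbb R^n$, we set*
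$$d^i=\lambda_ie_{i-1}+\mu_ie_{i+1}-e_i .$$

The set $\overline Q$ of Louveaux and Poirrier consists of all $\alpha\in\mathbb R^n_+$ such that
$$\alpha^Ts^{i,i+1}(x)\ge1\qquad\text{for all } i \text{ and all } x\in\mathcal X_{i,i+1},\tag{1}$$
$$\alpha^Td^i\ge0\qquad\text{for all inner } i.\tag{2}$$
Written out, (2) reads $\alpha_i\le\lambda_i\alpha_{i-1}+\mu_i\alpha_{i+1}$. Thus (1) and (2) are the constraints (5) and (6) of [6].

**Theorem 1** (Louveaux and Poirrier [6])**.** *For every $c\in\mathbb R^n$ with $c>0$, the minimizers of $c^T\alpha$ over $Q$ are exactly the minimizers of $c^T\alpha$ over $\overline Q$.*

We first describe the picture behind the proof. A representation $s$ of $x$ is a path from $f$ to $x$ with legs $s_jr^j$, and we regard $\alpha^Ts$ as its cost. For an inner index $i$, the leg along $r^i$ can be replaced by two legs along the neighbouring rays. We call this a *detour*:
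$$\text{if } s \text{ is a representation of } x, \text{ then so is } s+s_id^i.\tag{3}$$
Indeed, $Rd^i=0$, and the only coordinate that can decrease is the $i$-th, which becomes zero.

Constraints (1) say that a path to an integer point along two consecutive rays costs at least one. Constraints (2) say that detours never lower the cost. Since the detour of a nonzero leg makes the path longer, a longest path within a given cone can use only the two boundary rays. This gives the first lemma.

**Lemma 1.** $\overline Q\subseteq Q$.

*Proof.* Let $\alpha\in\overline Q$ and $x\in\mathcal X_{hk}$. We must show that $\alpha^Ts^{hk}(x)\ge1$. After exchanging $h$ and $k$ and shifting the numbering if necessary, we have $h<k$ and the rays in $\operatorname{cone}(r^h,r^k)$ are $r^h,r^{h+1},\dots,r^k$. This cone has angle less than $\pi$, so every $i$ with $h<i<k$ is inner.

Let $F$ be the set of representations $s$ of $x$ that vanish outside $\{h,\dots,k\}$ and satisfy $\alpha^Ts\ge1$. The integer point $x$ lies in $C_{j,j+1}$ for some $h\le j<k$, so $F$ contains $s^{j,j+1}(x)$ by (1) and Proposition 1(a). The set $F$ is closed. It is also bounded, because some linear form $w$ is positive on $r^h,\dots,r^k$, and $\sum_is_iw(r^i)=w(x-f)$ on $F$.

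Choose $s\in F$ of maximum length, and suppose that $s_i>0$ for some $h<i<k$. By (2) and (3), the detour $s+s_id^i$ belongs to $F$. Its length exceeds that of $s$ by
$$s_i\left(\|\lambda_ir^{i-1}\|+\|\mu_ir^{i+1}\|-\|r^i\|\right),$$
which is positive by the strict triangle inequality. This is a contradiction. Hence $s$ vanishes outside $\{h,k\}$, so $s^{hk}(x)=s\in F$. □

The same detour shows that a cut violating (2) can be strengthened.

**Lemma 2.** *For every $\alpha\in Q\setminus\overline Q$, there is $\alpha'\in Q$ with $\alpha'\le\alpha$ and $\alpha'\ne\alpha$.*

*Proof.* The constraints (1) are among those of $Q$, so $\alpha^Td^i<0$ for some inner $i$. Put $\alpha'=\alpha+(\alpha^Td^i)\,e_i$. This strictly lowers the $i$-th coordinate, to $\lambda_i\alpha_{i-1}+\mu_i\alpha_{i+1}\ge0$. For every $(x,s)\in P_I$, (3) and Proposition 1(b) give
$$\alpha'^Ts=\alpha^T(s+s_id^i)\ge1 .$$
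Hence $\alpha'\in Q$. □

*Proof of Theorem 1.* By Lemma 1 we may assume $Q\neq\emptyset$. Since $Q$ is a closed subset of $\mathbb R^n_+$ and $c>0$, the minimum over $Q$ is attained. By Lemma 2, every minimizer lies in $\overline Q$. As $\overline Q\subseteq Q$, the two problems have the same optimal value and the same minimizers. □

The two lemmas also yield Corollaries 1 and 2 of [6], and so cover objective functions with zero coefficients.

**Corollary 1.** *We have $Q=\overline Q+\mathbb R^n_+$. In particular, for $c\ge0$ the infimum of $c^T\alpha$ is the same over $Q$ and over $\overline Q$. Moreover, each vertex of $Q$ is a vertex of $\overline Q$.*

*Proof.* The constraints of $Q$ have nonnegative coefficients, so Lemma 1 gives $\overline Q+\mathbb R^n_+\subseteq Q$. Conversely, given $\alpha\in Q$, let $\beta$ minimize the sum of coordinates over the compact set $\{\gamma\in Q:\gamma\le\alpha\}$. Then $\beta\in\overline Q$ by Lemma 2, so $\alpha\in\overline Q+\mathbb R^n_+$.

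The point $\alpha$ is the midpoint of $\beta$ and $2\alpha-\beta$, both of which lie in $Q$. If $\alpha$ is a vertex of $Q$, it follows that $\alpha=\beta\in\overline Q$, and $\alpha$ remains extreme in this smaller set. □

## 3 Conclusion

Both halves of the theorem of Louveaux and Poirrier come from the detour $s\mapsto s+s_id^i$, which changes the cost of a path by $s_i\,\alpha^Td^i$. If no detour lowers the cost, a longest path carries the constraints of consecutive pairs over to all pairs. If some detour does lower the cost, the saving can be subtracted from the $i$-th coefficient of the cut. Integrality enters the argument only through the standard description of the polar.

## A The description of the polar

We prove Proposition 1 for arbitrary real data.

*Proof of Proposition 1.* (a) Let $y\in C_{ij}\cap\mathbb Z^2$ and $\varepsilon>0$, and let $\mathbf 1$ be the all-ones vector. The function $g(x)=(\alpha+\varepsilon\mathbf 1)^Ts^{ij}(x)$ is affine on $C_{ij}$ and has bounded sublevel sets there. Its minimizers over $C_{ij}\cap\mathbb Z^2$ therefore form a finite nonempty set $M$. The polytope $\operatorname{conv}(M)$ is the face of $\operatorname{conv}(C_{ij}\cap\mathbb Z^2)$ on which $g$ is smallest, so any vertex $x$ of it belongs to $\mathcal X_{ij}$. Thus
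$$g(y)\ge g(x)\ge\alpha^Ts^{ij}(x)\ge1 .$$
Letting $\varepsilon\to0$ gives $\alpha^Ts^{ij}(y)\ge1$.

(b) The condition is sufficient because $(x,s^{ij}(x))\in P_I$ for all $x\in\mathcal X_{ij}$. Conversely, let $\alpha\in Q$ and $(x,s)\in P_I$. The linear program
$$\min\{\alpha^Tt : Rt=x-f,\ t\ge0\}$$
is feasible and bounded below by zero, so it has an optimal basic solution. As $R$ has rank two, this solution is $s^{ij}(x)$ for some linearly independent $r^i,r^j$ with $x\in C_{ij}$. By (a), $\alpha^Ts\ge\alpha^Ts^{ij}(x)\ge1$. □

Finally, the restriction $\alpha\ge0$ in the definition of $Q$ excludes no valid inequality $\alpha^Ts\ge1$. Given $i$, choose $r^j$ linearly independent of $r^i$. Take $T$ so large that every translate of $\Pi=\{ar^i+br^j:0\le a,b\le T\}$ contains an integer point. For each $\tau\ge0$, the translate $f+\tau r^i+\Pi$ gives a point of $P_I$ with $s_i\ge\tau$, $0\le s_j\le T$, and all other coordinates of $s$ equal to zero. Letting $\tau\to\infty$ shows that validity forces $\alpha_i\ge0$.
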